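# AutoMult: Tuning-Free Dual Optimization at the Rate of Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We present AutoMult, a rule for updating Lagrange multipliers that reads only constraint values and has no hyperparameter to fit to the problem. The local stability theorems for AdaMult and PI control choose the damping and both step sizes after the problem is given, and they assume a constraint qualification and strict complementarity. We prove that one fixed algorithm stabilizes every KKT point satisfying second-order sufficiency, with neither of these assumptions. If $\alpha$ and $L$ are the extreme curvatures of the Lagrangian along the constraints, every primal step size $\eta<2/L$ is admissible, and the iterates converge at every rate above $\max\{1-\eta\alpha,\eta L-1\}$. These are the step-size range and the rate of projected gradient descent, and no dual optimizer improves either in the worst case. The same algorithm handles any number of inner primal steps. It converges superlinearly with exact primal solves of a locally strongly convex Lagrangian and, under strict complementarity, attains the accelerated rate with primal momentum.

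## 1 Introduction

Lagrangian training (Arrow et al., 1958) couples two optimizers. A primal optimizer descends on the model, and a *dual optimizer* turns the observed constraint values into multipliers. On a non-convex problem, a poorly chosen dual optimizer can make a solution unstable.

AdaMult (Anonymous, 2027) was designed so that one dual configuration serves many tasks. Its main theorem, Proposition 2 of that paper, gives a stable fixed point near each regular minimizer. However, the damping must exceed a problem-dependent threshold, and the step sizes and the multiplier floor must be small enough for that problem. The authors leave open how to set the damping automatically, and how to obtain stability with inner primal solves.

We ask whether a single dual optimizer, fixed before the problem and the primal optimizer are known, can be stable at all such minimizers.

AutoMult (§3) does this, and so answers both questions at the level of local stability. It learns to predict the next constraint values, then chooses multipliers for which the prediction is nearly feasible and complementary. An accurate prediction turns the primal step into a projected step. We show that inaccurate predictions are too rare to affect the rate.

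| | AdaMult, Proposition 2 | This paper |
|---|---|---|
| Dual hyperparameters | chosen per problem | none |
| Second-order sufficiency (SOSC) | required | required |
| Independent constraint gradients (LICQ) | required | not required |
| Strict complementarity | required | only for momentum and Adam |
| Gradient step size | sufficiently small | every $\eta<2/L$ (sharp) |
| Rate | linear, unspecified | $\max\{1-\eta\alpha,\eta L-1\}$ (sharp) |
| Limit | KKT up to a floor | exact KKT point |
| Primal update | one gradient step | also inner steps, exact solves, momentum, Adam |

**Contributions.**

1. We prove that AutoMult makes any gradient-like primal optimizer converge locally at the rate of its own projected version (Proposition 1, our main result).
2. We bound this rate for standard primal optimizers, including those with inner solves (Proposition 2).
3. We show that AutoMult is invariant to constraint units, given one reference scale per constraint. Without such an input, invariance and stability are incompatible (Propositions 3 and 4).
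4. We show that the step-size range and the rate are optimal, and that no tuning of AdaMult or PI control covers this range (Propositions 5 and 6).

**Related work.** The closest results are the AdaMult theorem and that of Ramirez and Lacoste-Julien (2026) for PI control (Stooke et al., 2020). Both concern regular minimizers, large damping and small single steps. Centorrino et al. (2026) recover projected gradient flow from continuous-time PID control in the limit of infinite derivative gain. Belouadah et al. (2026) ascend on a predicted constraint value, as we do. Their prediction uses gradients, and their stability result assumes a positive definite Lagrangian Hessian and small steps. Muehlebach and Jordan (2022) and Zhang et al. (2025) compute multipliers from the constraint Jacobian, which our dual optimizer never sees. Fernández and Solodov (2012) prove convergence under SOSC alone for the method of multipliers, with a large penalty and approximate minimization of the augmented Lagrangian.

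Our ingredients have classical sources. Acting on a learned predictor is one-step-ahead adaptive control (Goodwin et al., 1980), and our estimator is the secant update of Broyden (1965). Relative dead zones appear in Kreisselmeier and Anderson (1986), and counting updates by a distance argument goes back to the perceptron (Novikoff, 1962). The proximal term on the multipliers is that of stabilized SQP (Wright, 1998).

Closest in technique, Miller and Shahab (2019) prove exponential stability at every rate above the zeros of a linear single-input plant. They assume a known order bound and a known compact parameter set. Searching through a dense family of controllers stabilizes linear plants with less prior knowledge (Mårtensson, 1985; Miller and Davison, 1989). Our plant is nonlinear, its order, size and decay rate are unknown, its input matrix may be singular, and its inputs obey complementarity conditions. To our knowledge, no earlier dual optimizer has the guarantee proved here.

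## 2 Background

Let $f:\mathbb R^d\to\mathbb R$ and $c:\mathbb R^d\to\mathbb R^m$ be twice continuously differentiable, and consider

$$\min_\theta f(\theta)\quad\text{s.t.}\quad c_i(\theta)\le0\ \ (i\in\mathcal I),\qquad c_i(\theta)=0\ \ (i\notin\mathcal I).\tag{1}$$

The Lagrangian is $\mathcal L(\theta,\nu)=f(\theta)+\nu^\top c(\theta)$, with multipliers in $\mathcal D=\{\nu:\nu_i\ge0\text{ for }i\in\mathcal I\}$. At step $t$, the dual optimizer observes $c_t=c(\theta_t)$ and returns $\nu_{t+1}\in\mathcal D$. The primal optimizer then updates its state $s_t$, whose first block is $\theta_t$, by $s_{t+1}=\Psi(s_t,\nu_{t+1})$.

Fix a KKT pair $(\theta^\star,\nu^\star)$ and let $H=\nabla^2_\theta\mathcal L(\theta^\star,\nu^\star)$. A constraint is *active* if $c_i(\theta^\star)=0$. An active inequality is *weakly active* if $\nu_i^\star=0$. The *critical cone* $\mathcal C$ consists of the directions $\xi$ with $\nabla c_i(\theta^\star)^\top\xi\le0$ for weakly active constraints and $\nabla c_i(\theta^\star)^\top\xi=0$ for all other active constraints. Define

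$$\alpha=\min_{\xi\in\mathcal C,\ \|\xi\|=1}\xi^\top H\xi,\qquad L=\max_{\xi\in\operatorname{span}\mathcal C,\ \|\xi\|=1}\xi^\top H\xi.$$

SOSC means $\alpha>0$. Under strict complementarity, $\mathcal C$ is a subspace and this is the condition assumed for AdaMult. If $\mathcal C=\{0\}$, conditions on $\alpha$ and $L$ are vacuous, and rates expressed through them are read as zero.

**Definition 1** (Stability at a rate)**.** The loop is *stable at rate* $\rho_\star<1$ at $(s^\star,\nu^\star)$ if, for every $\rho\in(\rho_\star,1)$, there are $\varepsilon_0,\Lambda>0$ with the following property. Whenever $\varepsilon:=\|s_0-s^\star\|+\|\nu_0-\nu^\star\|\le\varepsilon_0$, there is a KKT multiplier $\nu_\infty$ of $\theta^\star$ such that

$$\|\nu_\infty-\nu^\star\|\le\Lambda\varepsilon,\qquad \|s_t-s^\star\|+\|\nu_t-\nu_\infty\|\le\Lambda\rho^t\varepsilon\quad\text{for all }t\ge0.$$

For a smooth time-invariant iteration, a Jacobian of spectral radius below one yields an estimate of this kind. Definition 1 also applies to adaptive rules and to non-unique multipliers.

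Write $\Delta c_t=c_t-c_{t-1}$. On equality constraints, PI control is

$$\nu_{t+1}-\nu_t=r\,c_t+p\,\Delta c_t,\tag{2}$$

with dual step size $r$ and damping $p$. Away from its clips, AdaMult applies Eq. (2) to normalized constraints and passes the result through $\exp$ or $\sinh$.

## 3 AutoMult

AutoMult takes an initial multiplier and arbitrary fixed reference scales $a_i>0$, for instance $a_i=1$. It works with $c_i/a_i$ and returns $\nu_i/a_i$ as the multiplier of the raw constraint. Outside §3.2 and its proofs, $c$ denotes the normalized constraints.

The optimizer stores a linear model $\Theta=[W\ \ K]$, which predicts $\Delta c_{t+1}\approx W\varphi_t-Kv_t$. Here $\varphi_t$ stacks recent constraint increments and $v_t=\nu_{t+1}-\nu_t$ is the dual step.

Time is divided into epochs. Epoch $j\ge1$ consists of the $j^6$ steps $T_j\le t<T_{j+1}$, where $T_j=\sum_{i<j}i^6$. During epoch $j$, the model lies in the convex set

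$$\mathcal S_j=\big\{[W\ \ K]:\ W\in\mathbb R^{m\times mj},\ \ K=K^\top\succeq0,\ \ \|[W\ \ K]\|_F\le j\big\}.$$

At each new epoch, $W$ is padded with a zero block. The prediction errors $y_t$ are summarized by the discounted maximum

$$E_t(\beta)=\max_{0\le k\le t}\beta^k\|y_{t-k}\|,\qquad\text{with }0^0=1.$$

> **Algorithm AutoMult.** Initialize $\Theta_0=0$, $y_0=0$, and $\Delta c_t=0$ for $t\le0$. At step $t$ of epoch $j$:
>
> ① **Discount.** Let $k_t$ count the misses (see ④) at earlier steps of this epoch. Set
> $$\beta_t=\min\{1,k_t/j^5\},\qquad \varphi_t=\Big(\frac{\beta_t^k}{k+1}\,\Delta c_{t-k}\Big)_{k=0}^{j-1}.$$
> ② **Ascend.** With $Q_t=K_t+I/j$, return $\nu_{t+1}=\nu_t+v_t$, where
> $$v_t=\operatorname*{argmax}_{v:\ \nu_t+v\in\mathcal D}\ \langle c_t+W_t\varphi_t,v\rangle-\tfrac12v^\top Q_tv.$$
> ③ **Observe.** After the primal update, set $\psi_t=(\varphi_t,-v_t)$ and $y_{t+1}=\Delta c_{t+1}-\Theta_t\psi_t$.
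>
> ④ **Learn.** Step $t$ is a *miss* if $\|y_{t+1}\|>\beta_tE_t(\beta_t)$. On a miss with $\psi_t\ne0$, set
> $$\Theta_{t+1}=\operatorname{Proj}_{\mathcal S_j}\big(\Theta_t+y_{t+1}\psi_t^\top/\|\psi_t\|^2\big).$$
> Otherwise set $\Theta_{t+1}=\Theta_t$.

For equalities, ② reads $v_t=Q_t^{-1}c_t+Q_t^{-1}W_t\varphi_t$. Compared with Eq. (2), $Q_t^{-1}$ is a learned step size and $Q_t^{-1}W_t$ is a learned damping.

**Guards.** The term $I/j$ keeps the dual step defined when constraint gradients are dependent. The set $\mathcal S_j$ limits the harm done by a bad model, and it grows to contain a good one. The discount $\beta_t$ is the decay rate demanded of the errors, and each miss relaxes that demand slightly.

**Computational cost.** AutoMult needs no extra forward or backward pass. Each step solves a strongly concave quadratic program in $m$ variables with sign constraints. The projection in ④, taken in the Frobenius norm, symmetrizes $K$, zeroes its negative eigenvalues, and rescales $\Theta$ if needed. The memory is $O(m^2t^{1/7})$, plus one stored error norm per step. None of these costs depends on $d$.

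### 3.1 Stability

**Setting.** Let $s^\star$ be a primal state with first block $\theta^\star$, and let $C$ be the Jacobian of $s\mapsto c(\theta)$ there. We call $\Psi$ *gradient-like* if, for some matrix $A$ and some symmetric $P\succ0$,

$$\Psi(s^\star+x,\nu^\star+u)=s^\star+Ax-PC^\top u+o\big(\|x\|+\|C^\top u\|\big)\quad\text{as }(x,u)\to0.\tag{3}$$

Let $\mathcal X$ be the cone of vectors $x$ whose first block lies in $\mathcal C$. Using the norm $(x^\top P^{-1}x)^{1/2}$, let $F(x)=\operatorname{Proj}_{\mathcal X}(Ax)$, and let $\Pi$ be the projector onto $\mathcal X\cap-\mathcal X$. Thus $F$ is the linearized primal step followed by an exact projection. The *projected rate* of $\Psi$ is

$$\rho_\star=\max\Big\{\lim_{n\to\infty}\ \sup_{\|x\|\le1}\|F^n(x)\|^{1/n},\ \ \lim_{n\to\infty}\|(\Pi A)^n\|^{1/n}\Big\}.\tag{4}$$

Both limits exist by submultiplicativity. They coincide when $\mathcal C$ is a subspace.

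**Proposition 1** (Tuning-free local stability)**.** *Let $(\theta^\star,\nu^\star)$ be any KKT pair of Eq. (1), and let $\Psi$ be gradient-like there with projected rate $\rho_\star<1$. Then $\Psi$ paired with AutoMult is stable at rate $\rho_\star$. If the constraints are affine equalities and Eq. (3) has zero remainder everywhere, the estimate of Definition 1 holds from every initialization.* *Proof.* Appendix A.2.

AutoMult is told nothing about $A$, $P$, $C$ or $\rho_\star$. The next result verifies the hypothesis for standard primal optimizers.

**Proposition 2** (Projected rates)**.** *Assume SOSC. Each of the following optimizers, applied to $\mathcal L(\cdot,\nu_{t+1})$, is gradient-like and has $\rho_\star<1$.*

*(a) One gradient step of any size $0<\eta<2/L$. Here $\rho_\star\le\max\{1-\eta\alpha,\ \eta L-1\}$.*

*(b) Any fixed number $\ell\ge1$ of gradient steps of size $\eta>0$ with $\eta\lambda_{\max}(H)<2$.*

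*(c) Exact local minimization, if $H\succ0$. Here $\rho_\star=0$.*

*If $\mathcal C$ is a subspace, the same holds for:*

*(d) Heavy ball with momentum $b\in[0,1)$ and step size $0<\eta<2(1+b)/L$. The parameters of Polyak (1964) give $\rho_\star\le(\sqrt L-\sqrt\alpha)/(\sqrt L+\sqrt\alpha)$.*

*(e) Adam without bias correction, with decays $b_1,b_2\in[0,1)$, offset $\epsilon_A>0$ and $0<\eta(1-b_1)L<2(1+b_1)\epsilon_A$.*

*Proof.* Appendix A.3.

The step-size condition in (b) does not depend on $\ell$, and $H$ may be indefinite. Some convexity is unavoidable in (c): if $H$ has a negative eigenvalue, then $\mathcal L(\cdot,\nu)$ has no local minimizer near $\theta^\star$ for $\nu$ near $\nu^\star$.

### 3.2 Transferability across Constraint Scales

Rescaling constraints changes neither $H$ nor $\mathcal C$. The step-size ranges and rates above therefore hold for every choice of reference scales, although $\varepsilon_0$ and $\Lambda$ depend on that choice. If the reference scales follow the units, the whole trajectory is invariant.

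**Proposition 3** (Scale invariance)**.** *Multiply each raw constraint and its reference scale by $\gamma_i>0$, and divide its initial raw multiplier by $\gamma_i$. For any deterministic primal optimizer acting on the Lagrangian, the primal iterates under AutoMult are unchanged.* *Proof.* Appendix A.4.

**Why a reference scale?** One might hope to infer the units from the observations alone. Near a solution, however, a small constraint value can mean either a small unit or a small error, and this ambiguity rules out stability.

**Proposition 4** (Invariance needs a reference)**.** *Suppose a deterministic dual optimizer receives only an initial multiplier and raw constraint values. Suppose that dividing the former by $\gamma>0$ and multiplying the latter by $\gamma$ always divides its outputs by $\gamma$. Then, with gradient descent of any step size, it is not stable at any rate on $\min\{-\theta^2/2:\theta=0\}$.* *Proof.* Appendix A.4.

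## 4 Sharpness

### 4.1 No Dual Optimizer Improves the Worst Case

**Proposition 5** (Optimality of the range and the rate)**.** *For all $0<\alpha\le L$, some problem has a minimizer with these curvatures that satisfies LICQ and has the following property. Whatever the dual optimizer, gradient descent is not stable there if $\eta\ge2/L$, and is not stable at any rate below $\max\{1-\eta\alpha,\eta L-1\}$ otherwise.* *Proof.* Appendix A.5.

### 4.2 Tuning AdaMult Does Not Close the Gap

Our guarantee requires a change of algorithm, even if AdaMult may be tuned for each problem. Consider

$$\min_\theta\ \tfrac65\theta_1\theta_2+\tfrac12\theta_2^2\quad\text{s.t.}\quad\theta_1=0.\tag{5}$$

The origin is a regular minimizer with $\alpha=L=1$. The Hessian has eigenvalues $9/5$ and $-4/5$, so $\eta=1$ is below the usual limit $2/\|H\|$.

**Proposition 6** (Separation from tuned damping)**.** *Run gradient descent with $\eta=1$ on Eq. (5). Under PI control, or under AdaMult with any frozen scale, the minimizer is unstable for every $r$ and $p$. Under AutoMult, the iterates converge to it from every initialization, faster than any geometric sequence.* *Proof.* Appendix A.5.

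## 5 Conclusion

Constraint values carry enough information to set both the dual step size and the damping. With one fixed dual optimizer, Lagrangian gradient descent inherits the local step-size range and rate of projected gradient descent, under second-order sufficiency alone.

The result is a stability theorem for exact gradients and constraint values, and we report no experiments. The epoch schedule was chosen to simplify the proof, so the guaranteed neighborhood may be very small and the transient very large. The dense model also limits AutoMult to moderate numbers of constraints. Faster schedules, linear memory in $m$, and noisy observations remain open.

# Appendix

## A Proofs

### A.1 Conventions and Polyhedral Facts

Fix $\rho\in(\rho_\star,1)$ and put $\sigma=(\rho_\star+\rho)/2$. After the change of variables $x\mapsto P^{-1/2}x$, we may assume $P=I$. Projections are then Euclidean, and $F$ is $\|A\|$-Lipschitz with $F(0)=0$. Define

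$$\mathcal U=\{u:\ u_i=0\text{ if }i\text{ is inactive},\ u_i\ge0\text{ if }i\text{ is weakly active}\},\qquad\mathcal U_0=\mathcal U\cap\ker C^\top.$$

For small $u\in\mathcal U_0$, the vector $\nu^\star+u$ is a KKT multiplier of $\theta^\star$. With $^\circ$ denoting the polar cone, the normal cone at $u\in\mathcal U$ is

$$\mathcal N_{\mathcal U}(u)=\{\zeta\in\mathcal U^\circ:\langle\zeta,u\rangle=0\}=\{\zeta\in\mathcal U^\circ:\zeta_iu_i=0\text{ for all }i\}.$$

Also $\mathcal X=\{x:Cx\in\mathcal U^\circ\}$, so $\mathcal X^\circ=C^\top\mathcal U$ by Farkas' lemma.

The symbol $\lesssim$ hides constants that depend only on $A$, $C$, $\mathcal U$ and $\rho$. They never depend on the step, the epoch, the initialization, or the tolerance $\omega$ introduced below.

**Lemma 1** (Small multipliers)**.** *Every $u\in\mathcal U$ satisfies $\operatorname{dist}(u,\mathcal U_0)\lesssim\|C^\top u\|$. Moreover, some $u'\in\mathcal U$ has $C^\top u'=C^\top u$, $\|u'\|\lesssim\|C^\top u\|$ and $\mathcal N_{\mathcal U}(u)\subseteq\mathcal N_{\mathcal U}(u')$.*

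*Proof.* By Hoffman (1952), the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times its residual. The constant depends only on the coefficient matrix. Applied to $u$ and $\mathcal U_0$, this gives the first claim.

For the second, apply it to the point $0$ and the system $u'\in\mathcal U$, $\operatorname{supp}u'\subseteq\operatorname{supp}u$, $C^\top u'=C^\top u$. The vector $u$ solves this system, and there are finitely many supports. Shrinking the support can only enlarge the normal cone. □

### A.2 Tuning-Free Local Stability (Proposition 1)

**Proof idea.** The state is bounded by the discounted prediction errors (Lemmas 3 and 4). One fixed model with finitely many lags predicts well relative to that same bound (Lemma 5). Misses made with $\beta_t$ just above $\sigma$ therefore move $\Theta_t$ toward this model. So $\beta_t$ cannot rise much further, and only a vanishing fraction of steps are misses (Lemma 6). Each miss costs a polynomial factor (Lemma 2), which leaves the exponential rate intact.

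**Localized AutoMult.** We first analyze a modified run. Fix $\omega\in(0,\frac12]$ and write $c^\star=c(\theta^\star)$. Set the remainder in Eq. (3), and the remainder in the linearization of $c$, to zero outside a small ball. If the ball is small enough, the run

$$x_{t+1}=Ax_t-C^\top u_{t+1}+e_t,\qquad c_t=c^\star+Cx_t+\tilde e_t\tag{6}$$

satisfies, at every step,

$$\|e_t\|\le\omega(\|x_t\|+\|C^\top u_{t+1}\|),\qquad\|\tilde e_t\|\le\omega\|x_t\|.\tag{7}$$

Start from $x_0=s_0-s^\star$ and $u_0=\nu_0-\nu^\star$, and put $u_{t+1}=u_t+v_t$. In ②, replace $c_t$ by $c_t-c^\star$ and replace the constraint by $u_t+v\in\mathcal U$. The rest of the algorithm is unchanged. The optimality condition of ② becomes

$$\zeta_t:=c_t-c^\star+W_t\varphi_t-Q_tv_t\in\mathcal N_{\mathcal U}(u_{t+1}).\tag{8}$$

Let $\varepsilon=\|x_0\|+\|u_0\|$, let $\bar u_t$ be the projection of $u_t$ onto $\mathcal U_0$, and define

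$$R_t=\|x_t\|+\|u_t-\bar u_t\|,\qquad Y_t=\max\{\sigma^t\varepsilon,E_t(\sigma)\}.$$

Then $R_0\le\varepsilon$ and $Y_{t+1}=\max\{\sigma Y_t,\|y_{t+1}\|\}$, so $Y_{t-k}\le\sigma^{-k}Y_t$. Below, $j$ denotes the epoch of step $t$. Since $\sum_{k\ge0}(k+1)^{-2}<4$,

$$\|\varphi_t\|\le2\max_{k<j}\beta_t^k\|\Delta c_{t-k}\|,\qquad\text{and}\qquad\|\Delta c_{t+1}\|\lesssim\|x_t\|+\|x_{t+1}\|.\tag{9}$$

**Lemma 2** (Growth in one step)**.** $R_{t+1}+\|y_{t+1}\|\lesssim j^3(R_t+\|\varphi_t\|)$.

*Proof.* Put $z=u_{t+1}-\bar u_t$, so that $v_t=z-(u_t-\bar u_t)$. Equation (8) gives $\langle\zeta_t,z\rangle\ge0$, that is,

$$z^\top Q_tz\le\langle c_t-c^\star+W_t\varphi_t+Q_t(u_t-\bar u_t),z\rangle.$$

We have $I/j\preceq Q_t\preceq2jI$ and $\|W_t\|\le j$. Hence $\|z\|\lesssim j^2(R_t+\|\varphi_t\|)$.

The same bound follows for $\|v_t\|$, for $\operatorname{dist}(u_{t+1},\mathcal U_0)$, and for $\|C^\top u_{t+1}\|=\|C^\top z\|$. By Eqs. (6) and (7), it also holds for $\|x_{t+1}\|$. Finally, $\|y_{t+1}\|\le\|\Delta c_{t+1}\|+j(\|\varphi_t\|+\|v_t\|)$. □

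**Lemma 3** (The primal step is nearly projected)**.** *At every step,*

$$\|C^\top u_{t+1}\|+R_{t+1}\lesssim\|x_t\|+\|x_{t+1}\|,\qquad\|v_t\|\lesssim j\,(R_t+R_{t+1}+\|y_{t+1}\|).\tag{10}$$

*For every $\gamma>0$, there are $\omega_\gamma,j_\gamma,\Gamma_\gamma>0$ such that $\omega\le\omega_\gamma$ and $j\ge j_\gamma$ imply*

$$\|x_{t+1}-F(x_t)\|\le\gamma R_t+\Gamma_\gamma\|y_{t+1}\|.\tag{11}$$

*Proof.* **Multiplier.** We have $C^\top u_{t+1}=Ax_t-x_{t+1}+e_t$ and $\omega\le\frac12$. So Eq. (7) gives $\|C^\top u_{t+1}\|\lesssim\|x_t\|+\|x_{t+1}\|$. Lemma 1 completes the first bound in Eq. (10). Put $X=R_t+\|x_{t+1}\|$. Then $\|e_t\|+\|\tilde e_{t+1}\|\lesssim\omega X$.

**Dual step.** Let $\bar v=v_t/j$ and $q=\tilde e_{t+1}-y_{t+1}$. The definition of $y_{t+1}$ gives

$$\zeta_t=Cx_{t+1}+q-\bar v.\tag{12}$$

Expand $\langle\zeta_t,u_{t+1}-\bar u_t\rangle\ge0$ using $C^\top\bar u_t=0$, and divide by $j$:

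$$\|\bar v\|^2\le\frac{\langle x_{t+1},C^\top u_{t+1}\rangle}{j}+\|q\|\|\bar v\|+\frac{(\|q\|+\|\bar v\|)X}{j}.$$

The inner product is $\lesssim X^2$, so Young's inequality gives $\|\bar v\|\lesssim\|q\|+X/\sqrt j$. Therefore

$$\|q\|+\|\bar v\|\lesssim\|y_{t+1}\|+(\omega+j^{-1/2})X.\tag{13}$$

This proves the second bound in Eq. (10).

**Comparison with the projection.** Let $z=Ax_t+e_t$ and $x'=\operatorname{Proj}_{\mathcal X}(z)$. Then $z-x'$ lies in $C^\top\mathcal U$, is orthogonal to $x'$, and has norm at most $\|z\|\lesssim X$. By Lemma 1, $z-x'=C^\top u''$ for some $u''\in\mathcal U$ with $\|u''\|\lesssim X$. Since $Cx'\in\mathcal U^\circ$ and $\langle Cx',u''\rangle=0$, we have $Cx'\in\mathcal N_{\mathcal U}(u'')$.

Lemma 1 applied to $u_{t+1}$ gives $u'\in\mathcal U$ with $C^\top u'=z-x_{t+1}$, $\|u'\|\lesssim X$ and $\zeta_t\in\mathcal N_{\mathcal U}(u')$. Monotonicity of the normal cone and Eq. (12) yield

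$$0\le\langle\zeta_t-Cx',u'-u''\rangle=-\|x_{t+1}-x'\|^2+\langle q-\bar v,u'-u''\rangle.$$

Also $\|x'-F(x_t)\|\le\|e_t\|$. For $w=x_{t+1}-F(x_t)$, Eq. (13) now gives a constant $\Gamma_0$ with

$$\|w\|^2\le\Gamma_0\big(X\|y_{t+1}\|+(\omega+j^{-1/2})X^2\big).$$

Let $\gamma'=\min\{\frac12,\gamma/(2+2\|A\|)\}$, and require $\Gamma_0(\omega+j^{-1/2})\le\gamma'^2/2$. Young's inequality then gives $\|w\|\le\gamma'X+\Gamma_0\|y_{t+1}\|/\gamma'$. Since $X\le(1+\|A\|)R_t+\|w\|$, Eq. (11) follows. □

**Lemma 4** (Prediction errors control the state)**.** *There is $\omega_1>0$ such that $\omega\le\omega_1$ implies $R_t\lesssim Y_t$ for all $t$.*

*Proof.* By Eq. (4), there is $n_0$ with $\|F^{n_0}(x)\|\le\frac12\sigma^{n_0}\|x\|$ for all $x$. Since $F$ is Lipschitz,

$$\|x_t\|\le\tfrac12\sigma^{n_0}\|x_{t-n_0}\|+\sum_{k=1}^{n_0}\|A\|^{k-1}\|x_{t-k+1}-F(x_{t-k})\|.$$

Let $\omega\le\omega_\gamma$ and $t\ge t_\gamma:=T_{j_\gamma}+n_0+1$. Equations (10) and (11) give

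$$\|x_t\|\le\tfrac12\sigma^{n_0}\|x_{t-n_0}\|+\Gamma'\gamma\max_{1\le k\le n_0+1}\|x_{t-k}\|+\Gamma''_\gamma Y_t,$$

where $\Gamma'$ does not depend on $\gamma$. Fix $\gamma$ with $\Gamma'\gamma\sigma^{-n_0-1}\le\frac14$, and set $\omega_1=\min\{\omega_\gamma,\frac12\}$.

For the finitely many $t<t_\gamma$, iterating Lemma 2 with Eq. (9) gives $R_t\lesssim\varepsilon\lesssim Y_t$. Choose $\Gamma\ge4\Gamma''_\gamma$ with $\|x_t\|\le\Gamma Y_t$ for these $t$. For $t\ge t_\gamma$, induction gives $\|x_t\|\le(\frac34\Gamma+\Gamma''_\gamma)Y_t\le\Gamma Y_t$. Equation (10) transfers the bound to $R_t$. □

**Lemma 5** (A good predictor exists)**.** *There are $\omega\in(0,\omega_1]$, $\bar\sigma\in(\sigma,\rho)$, an integer $n$, and a model $\Theta^\star=[W^\star\ \ K^\star]$ with $n$ lags and $K^\star\succeq0$, all independent of the run, such that*

$$\|\Delta c_{t+1}-\Theta^\star\psi_t\|\le\tfrac14Y_{t+1}\qquad\text{whenever }j\ge n+2\text{ and }\beta_t\in[\sigma,\bar\sigma].$$

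*Here $W^\star$ is padded with zero blocks.*

*Proof.* **Increments.** Take $\omega\le\omega_1$ and write $\Delta x_t=x_t-x_{t-1}$. By Eqs. (7) and (10) and Lemma 4, $\|e_t\|+\|\tilde e_{t+1}\|\lesssim\omega Y_{t+1}$. Hence, for $t\ge1$,

$$\Delta x_{t+1}=A\Delta x_t-C^\top v_t+O(\omega Y_{t+1}),\qquad\Delta c_{t+1}=C\Delta x_{t+1}+O(\omega Y_{t+1}).\tag{14}$$

**Eliminating the state.** The matrix $\Pi$ projects onto the kernel of the active rows of $C$. So $I-\Pi=JC$, where $J$ is the pseudoinverse of those rows, padded with zero columns. For $t\ge1$, both $u_t$ and $u_{t+1}$ lie in $\mathcal U$. Thus $v_t$ vanishes on inactive constraints, and $\Pi C^\top v_t=0$. Splitting $\Delta x_{t+1}=\Pi\Delta x_{t+1}+JC\Delta x_{t+1}$ gives

$$\Delta x_{t+1}=\Pi A\,\Delta x_t+J\Delta c_{t+1}+O(\omega Y_{t+1}).$$

If $j\ge n+2$, then $t\ge n+1$, and we can unroll this $n$ times:

$$\Delta x_t=(\Pi A)^n\Delta x_{t-n}+\sum_{k<n}(\Pi A)^kJ\Delta c_{t-k}+O_n(\omega Y_t).\tag{15}$$

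The constant in $O_n$ may depend on $n$. By Lemma 4, $\|\Delta x_{t-k}\|+\|\Delta c_{t-k}\|\lesssim\sigma^{-k}Y_t$ for $k\le n$, with a constant independent of $k$ and $n$.

**The model.** Set $K^\star=CC^\top$, and let block $k<n$ of $W^\star$ be $(k+1)\sigma^{-k}CA(\Pi A)^kJ$. Then

$$\Theta^\star\psi_t=\sum_{k<n}(\beta_t/\sigma)^kCA(\Pi A)^kJ\Delta c_{t-k}-CC^\top v_t.$$

Comparing with Eqs. (14) and (15), for $\beta_t\in[\sigma,\bar\sigma]$ we obtain

$$\|\Delta c_{t+1}-\Theta^\star\psi_t\|\le\Big(\Gamma\sigma^{-n}\|(\Pi A)^n\|+\Gamma^{(n)}\big(\omega+(\bar\sigma/\sigma)^n-1\big)\Big)Y_{t+1}.$$

Here $\Gamma$ is independent of $n$, and neither constant depends on $\omega$ or $\bar\sigma$. By Eq. (4), we can choose $n$ so that the first term in parentheses is at most $\frac18$. Then choose $\omega$ and $\bar\sigma-\sigma$ so small that the second is at most $\frac18$. □

Fix these choices. Let $\tau$ be the first time with $\|y_\tau\|>\sigma^\tau\varepsilon$, or $\tau=\infty$ if there is none. Then $\tau\ge1$, and

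$$Y_t=E_t(\sigma)\qquad\text{for all }t\ge\tau.\tag{16}$$

**Lemma 6** (Misses are rare)**.** *There is $j_0\ge2$, independent of the run, with the following property. Call epoch $j$ good if $j\ge j_0$ and $T_{j-1}\ge\tau$. In a good epoch, $\beta_t\le\bar\sigma$ at every step, and there are at most $j^5$ misses.*

*Proof.* Require $j_0\ge\max\{n+2,\|\Theta^\star\|_F\}$, so that $\Theta^\star\in\mathcal S_j$. Consider a miss in a good epoch with $\beta_t\in[\sigma,\bar\sigma]$, and write $y=y_{t+1}$. By Eq. (16), $\|y\|>\beta_tE_t(\beta_t)\ge\sigma Y_t$. Hence $Y_{t+1}=\|y\|>0$.

**The regressor is not too large.** Equation (10) and Lemma 4 give $\|v_t\|\lesssim j\|y\|$. For $k<j$, we have $t-k\ge T_j-(j-1)\ge T_{j-1}\ge\tau$. So Eqs. (9) and (16) and Lemma 4 give

$$\|\varphi_t\|\lesssim\max_{k<j}\beta_t^kE_{t-k}(\sigma)\le E_t(\beta_t)\le\|y\|/\sigma.$$

Thus $\|\psi_t\|\le\Gamma_1j\|y\|$ for a constant $\Gamma_1$ independent of $j_0$.

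**The model improves.** By Lemma 5, $\delta=\Delta c_{t+1}-\Theta^\star\psi_t$ satisfies $\|\delta\|\le\|y\|/4$. Since $(\Theta^\star-\Theta_t)\psi_t=y-\delta\ne0$, we have $\psi_t\ne0$. Projection onto $\mathcal S_j$ does not increase the distance to $\Theta^\star$, so

$$\|\Theta_{t+1}-\Theta^\star\|_F^2\le\|\Theta_t-\Theta^\star\|_F^2-\frac{2\langle y,y-\delta\rangle-\|y\|^2}{\|\psi_t\|^2}\le\|\Theta_t-\Theta^\star\|_F^2-\frac1{2\Gamma_1^2j^2}.$$

**Counting.** Within an epoch, $\beta_t$ is nondecreasing and $\Theta_t$ changes only at misses. So no other update falls between two misses with $\beta_t\in[\sigma,\bar\sigma]$. The squared distance never exceeds $4j^2$, so there are at most $8\Gamma_1^2j^4$ such misses.

For $\beta_t$ to exceed $\bar\sigma$, a miss must first occur at each integer counter value in $[\sigma j^5,\bar\sigma j^5]$. That takes at least $(\bar\sigma-\sigma)j^5-1$ such misses, which is impossible once $j_0$ is large enough. Hence $\beta_t\le\bar\sigma$ throughout. The misses have distinct counter values below $j^5$, so there are at most $j^5$ of them. □

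*Proof of Proposition 1, localized run.* Let $V_t=\max\{\bar\sigma^t\varepsilon,E_t(\bar\sigma)\}$. Then $V_t\ge Y_t$ and $V_{t+1}=\max\{\bar\sigma V_t,\|y_{t+1}\|\}$. Lemmas 2 and 4, with Eq. (9), give a constant $\Gamma_2\ge1$ such that

$$V_{t+1}\le\Gamma_2j^3\max_{0\le k\le\min\{j-1,t\}}\beta_t^kV_{t-k}.\tag{17}$$

For $t<\tau$, we have $V_t=\bar\sigma^t\varepsilon$. Now fix $t\ge\tau$, in epoch $j$. Every epoch after a good one is good. Let $t_0=\tau-1$, and let $t_1$ be the smaller of $t$ and the first step of the first good epoch.

**Before the good epochs.** A step in $[t_0,t_1)$ lies in an epoch of index below $j_0$, in the epoch of $t_0$, or in the next one. Hence $t_1-t_0\le T_{j_0}+2j^6$.

Consider the running maximum of $V$ from time $\max\{0,t_0-j\}$ onward. At time $t_0$ it is at most $\bar\sigma^{t_0-j}\varepsilon$. By Eq. (17), each step multiplies it by at most $\Gamma_2j^3$. Therefore

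$$V_{t_1}\le\varepsilon\,\bar\sigma^{t_1-j}(\Gamma_2j^3/\bar\sigma)^{t_1-t_0}.$$

**During the good epochs.** On $[t_1,t)$, the discount is at most $\bar\sigma$. A step that is not a miss multiplies $V$ by exactly $\bar\sigma$. A miss multiplies it by at most $\Gamma_2j^3$, by Eq. (17) and the inequality $\bar\sigma^kV_{t'-k}\le V_{t'}$. There are at most $\sum_{i\le j}i^5\le j^6$ misses. Altogether,

$$V_t\le\varepsilon\,\bar\sigma^t(\Gamma_2j^3/\bar\sigma)^{T_{j_0}+4j^6}.$$

This bound holds for every $t$ and does not involve $\tau$.

**The rate.** Since $t\ge T_j\ge(j-1)^7/7$, the last factor is $e^{o(t)}$, uniformly over runs. As $\bar\sigma<\rho$, Lemma 4 and Eq. (10) give

$$R_t+\|y_t\|+\|v_t\|\lesssim\rho^t\varepsilon.$$

The steps $v_t$ are summable and $R_t\to0$, so $u_t$ converges to some $u_\infty\in\mathcal U_0$. Using Eq. (12) for $\zeta_t$, we conclude that

$$\|x_t\|+\|u_t-u_\infty\|+\|\zeta_t\|\lesssim\rho^t\varepsilon,\qquad\|u_t\|\lesssim\varepsilon.\tag{18}$$

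□

*Proof of Proposition 1, original run.* By Eq. (18), there is $\varepsilon_0>0$ such that every localized run with $\varepsilon\le\varepsilon_0$ has three properties at all times:

- It stays in the ball where the remainders were left unchanged.
- $\nu_i^\star+u_{t,i}>0$ for every inequality with $\nu_i^\star>0$.
- $c_i^\star+\zeta_{t,i}<0$ for every inactive inequality.

We now read Eq. (8) coordinate by coordinate. An inactive constraint has multiplier $0$ and $c_i^\star+\zeta_{t,i}<0$. A weakly active constraint has $c_i^\star=\nu_i^\star=0$, with $u_{t+1,i}\ge0$ complementary to $\zeta_{t,i}\le0$. Every other constraint has $c_i^\star+\zeta_{t,i}=0$ and an admissible multiplier. Hence

$$c_t+W_t\varphi_t-Q_tv_t=c^\star+\zeta_t\in\mathcal N_{\mathcal D}(\nu^\star+u_{t+1}).$$

This is the optimality condition of the original program in ②, whose solution is unique. By induction on $t$, the original run coincides with the localized one. Equation (18) then gives Definition 1 with $\nu_\infty=\nu^\star+u_\infty$.

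For affine equalities and zero remainder, we have $c^\star=0$ and $\mathcal U=\mathcal D=\mathbb R^m$. The two runs then coincide for every $\varepsilon$. □

### A.3 Projected Rates (Proposition 2)

We return to the original coordinates. Let $G$ be the Jacobian of $c$ at $\theta^\star$. Since $\mathcal L$ is affine in the multipliers,

$$\nabla_\theta\mathcal L(\theta^\star+\xi,\nu^\star+u)=H\xi+G^\top u+o(\|\xi\|)\quad\text{as }(\xi,u)\to0.\tag{19}$$

**Lemma 7** (Preconditioned gradient steps)**.** *Suppose $s=\theta$, and Eq. (3) holds with $A=I-PH$. Define $\alpha_P$ and $L_P$ like $\alpha$ and $L$, with the normalization $\xi^\top P^{-1}\xi=1$. Then $\rho_\star\le\vartheta:=\max\{1-\alpha_P,L_P-1\}$.*

*Proof.* If $\mathcal C=\{0\}$, then $\rho_\star=0$. Otherwise $\alpha_P\le L_P$, so $\vartheta\ge0$. Use the inner product $\langle x,x'\rangle=x^\top P^{-1}x'$, for which $A$ is self-adjoint. For unit vectors $x,x'\in\mathcal C$, the sum lies in $\mathcal C$ and the difference lies in its span. Therefore

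$$4\langle Ax,x'\rangle=\langle A(x+x'),x+x'\rangle-\langle A(x-x'),x-x'\rangle\le\vartheta\big(\|x+x'\|^2+\|x-x'\|^2\big)=4\vartheta.$$

For $x\in\mathcal C$, projection onto a convex cone gives $\|F(x)\|^2=\langle Ax,F(x)\rangle\le\vartheta\|x\|\|F(x)\|$. Since $F$ maps into $\mathcal C$, the first limit in Eq. (4) is at most $\vartheta$. The same argument on $\mathcal C\cap-\mathcal C$ bounds the second. □

*Proof of Proposition 2.* **One gradient step.** By Eq. (19), Lemma 7 applies with $P=\eta I$, $\alpha_P=\eta\alpha$ and $L_P=\eta L$.

**Inner steps.** Each of the $\ell$ inner iterates is within $O(\|\xi\|+\|G^\top u\|)$ of $\theta^\star$. Applying Eq. (19) at each one gives Eq. (3) with

$$P=\eta\sum_{k<\ell}(I-\eta H)^k,\qquad A=(I-\eta H)^\ell=I-PH.$$

Every eigenvalue $z$ of $I-\eta H$ exceeds $-1$. Hence $\sum_{k<\ell}z^k>0$ and $1-z^\ell<2$, which give $P\succ0$ and $L_P<2$. SOSC gives $\alpha_P>0$, so $\rho_\star<1$ by Lemma 7.

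**Exact solves.** By the implicit function theorem, $\mathcal L(\cdot,\nu^\star+u)$ has a locally unique minimizer $\theta^\star+\xi$, with $\xi\to0$ as $u\to0$. Equation (19) gives $\xi=-H^{-1}G^\top u+o(\|G^\top u\|)$. Thus $P=H^{-1}$ and $A=0$.

**Heavy ball.** The update is $\theta^+=\theta-\eta\nabla_\theta\mathcal L+b(\theta-\theta^-)$. On the state $(\theta,\theta^-)$, Eq. (3) holds with $P=\eta I$. If $\Pi_0$ is the orthogonal projector onto the subspace $\mathcal C$, then

$$F=\Pi A=\begin{pmatrix}\Pi_0((1+b)I-\eta H)&-b\Pi_0\\I&0\end{pmatrix}.$$

An eigenvector for an eigenvalue $z\ne0$ has the form $(z\xi,\xi)$, with $\xi$ in the complexification of $\mathcal C$. Hence

$$z^2-(1+b-\eta h)z+b=0$$

for an eigenvalue $h\in[\alpha,L]$ of $\Pi_0H$ on $\mathcal C$. Both roots have modulus below one when $0<\eta h<2(1+b)$.

Polyak's parameters are $\eta=4/(\sqrt L+\sqrt\alpha)^2$ and $\sqrt b=(\sqrt L-\sqrt\alpha)/(\sqrt L+\sqrt\alpha)$. They give $|1+b-\eta h|\le2\sqrt b$, so both roots have modulus $\sqrt b$.

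**Adam.** With $g=\nabla_\theta\mathcal L$ and entrywise operations, the update is

$$\mu^+=b_1\mu+(1-b_1)g,\qquad w^+=b_2w+(1-b_2)g^2,\qquad\theta^+=\theta-\frac{\eta\mu^+}{\sqrt{|w^+|}+\epsilon_A}.$$

The absolute value only extends the map to negative $w$. Near $\mu=w=0$, replacing the denominator by $\epsilon_A$ costs $O(\|\mu^+\|\|w^+\|^{1/2})$, and dropping $g^2$ costs $O(\|g\|^2)$. By Eq. (19), both are admissible remainders in Eq. (3).

In the coordinates $(\theta,\ \theta+\eta\mu/\epsilon_A,\ w)$, the remaining linear map has two decoupled blocks. One is heavy ball with momentum $b_1$ and step size $\eta(1-b_1)/\epsilon_A$. The other is $b_2I$. So (e) follows from (d). □

### A.4 Constraint Scales (Propositions 3 and 4)

*Proof of Proposition 3.* The normalized constraint functions and the normalized initial multipliers agree in the two runs. Equal normalized multipliers give the same Lagrangian as a function of $\theta$, and hence the same primal update. Equal primal iterates give the same normalized observations, and hence the same next multipliers. The claim follows by induction. □

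*Proof of Proposition 4.* The KKT pair is $(0,0)$. Start from $\theta_0=\varepsilon>0$ with multiplier zero. While all outputs are zero, $\theta_t=(1+\eta)^t\varepsilon$.

If the optimizer always outputs zero when $\varepsilon=1$, invariance makes it do so for every $\varepsilon$, and the iterates diverge. Otherwise, let $\hat\nu\ne0$ be its first nonzero output when $\varepsilon=1$, returned at step $T$. For general $\varepsilon$, the first nonzero output comes at the same step and equals $\hat\nu/\varepsilon$. Then

$$\theta_{T+1}=(1+\eta)^{T+1}\varepsilon-\eta\hat\nu/\varepsilon,$$

which is unbounded as $\varepsilon\to0$. Both cases contradict Definition 1. □

### A.5 Sharpness (Propositions 5 and 6)

*Proof of Proposition 5.* Minimize $\frac12(\alpha\theta_1^2+L\theta_2^2)$ over $\mathbb R^3$ subject to $\theta_3=0$. Whatever the multiplier, each step multiplies $\theta_1$ by $1-\eta\alpha$ and $\theta_2$ by $1-\eta L$. The larger of the two moduli is $\max\{1-\eta\alpha,\eta L-1\}$, which is at least one when $\eta\ge2/L$. □

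*Proof of Proposition 6.* Near the solution, AdaMult with frozen scale $a$ updates its state by $w^+=w+r\theta_1/a$ and returns $\sinh(w^+ +p\theta_1/a)/a$. The Jacobian of the loop in $(\theta_1,\theta_2,w)$ at the origin is

$$\begin{pmatrix}1-(r+p)/a^2&-6/5&-1/a\\-6/5&0&0\\r/a&0&1\end{pmatrix}.$$

Its determinant is $-36/25$ for all $r$, $p$ and $a$. Some eigenvalue therefore has modulus above one, and the origin is unstable. PI control has the same Jacobian with $a=1$.

For AutoMult, Proposition 2(a) gives $\rho_\star=0$. The objective is quadratic and the constraint is an affine equality. Proposition 1 therefore applies from every initialization, for every $\rho\in(0,1)$. □
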